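# The number of states needed to make the singular values of a transfer matrix follow separated Lipschitz curves

Claude

*Autonomous unpublished manuscript*

**Abstract:** Suppose $m$ curves are given, each with Lipschitz constant $L$ in the frequency variable $\theta=2\arctan\omega$, and separated from one another and from zero by $\delta\le L/m$. We show that the number of states needed for the singular values of a transfer matrix to follow the curves to within $\varepsilon\le\delta$ is, in the worst case, of exact order $L/\varepsilon+(L/\delta)\log^2 2m$. When $\varepsilon\log^2(2m)/\delta\to0$ it is asymptotic to $\pi L/(2\varepsilon)$, as for a single curve. Diagonal transfer matrices need order $mL/\varepsilon$ states.

**Keywords:** Transfer matrix; singular values; McMillan degree; loop shaping; spectral factorization; rational approximation.

## 1. Introduction

Let

$$\dot x=Ax+Bu,\qquad y=Cx+Du \tag{1}$$

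be a real system with $n$ states, $m$ inputs and any number of outputs, where no eigenvalue of $A$ is imaginary, and let $H(s)=C(sI-A)^{-1}B+D$. We put $\omega=\tan(\theta/2)$ and write $\sigma_1(\theta)\ge\dots\ge\sigma_m(\theta)$ for the square roots of the eigenvalues of $H(\mathrm j\omega)^*H(\mathrm j\omega)$. These are continuous, even, $2\pi$-periodic functions. Their graphs over $[0,\pi]$ form the *singular value plot* of the system.

Boyd and Balakrishnan [2] use two facts about this plot. Its curves become analytic after reordering and changes of sign, and they meet a level $\gamma>\sigma_1(D)$ exactly at the imaginary eigenvalues of a $2n\times2n$ Hamiltonian matrix $M_\gamma$ (see also [3]). Both facts lead from the system to the plot. We ask about the opposite direction: if $m$ curves are drawn first, how many states must a system have for its singular values to follow them?

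Specifications of this kind occur in loop shaping [11,12]. The obvious design fits a scalar filter to each curve and places the filters on a diagonal, at $m$ times the cost of one curve. We show that for separated Lipschitz curves, and a tolerance no larger than the separation, coupling the channels removes nearly all of this factor. What remains in the worst case is an additive term proportional to $\log^2 2m$, and this term is necessary (Theorem 3.1).

The closest earlier work concerns exact determinantal representations of polynomials in two variables, by Kummert [10], Helton and Vinnikov [7], Grinshpan, Kaliuzhnyi-Verbovetskyi, Vinnikov and Woerdeman [5], and Hanselka [6]. In those papers a polynomial with suitably located roots is given. Section 2 adapts their method to singular values. Our main task is the step before it, which is to find how small the degree of such a polynomial can be when its roots must follow given curves. For $m=1$ this is classical approximation theory [4]. Bamieh [1] approximates frequency responses with prescribed poles, typically at high order. We know of no earlier determination of the dependence on $m$.

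## 2. The singular value plots of systems with $n$ states

A *cosine polynomial* is a real polynomial in $\cos\theta$. We write $\tilde H(s)=H(-s)^{\mathrm T}$.

**Theorem 2.1.** *Continuous functions $f_1\ge\dots\ge f_m\ge0$ on $[0,\pi]$ are the singular values of a system (1) with at most $n$ states if and only if there is a function $q>0$ such that every coefficient of*

$$P(\theta,\mu)=q(\theta)\prod_{i=1}^m\bigl(\mu-f_i(\theta)^2\bigr), \tag{2}$$

*as a polynomial in $\mu$, is a cosine polynomial of degree at most $n$. The system can then be taken square and stable. If $q$ is constant, all of its poles can be taken at $s=-1$.*

The proof of sufficiency uses the device of [5], in which a companion matrix is conjugated by a spectral factor.

**Proof.** *Necessity.* The matrix $\tilde HH$ has a realization whose state matrix is block triangular with diagonal blocks $A$ and $-A^{\mathrm T}$. By the Schur complement formula,

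$$\det(sI-A)\det(-sI-A)\det\bigl(\mu I-\tilde H(s)H(s)\bigr) \tag{3}$$

is a real polynomial of degree at most $2n$ in $s$. It is even in $s$. (For $\mu=\gamma^2$ it is a constant multiple of the characteristic polynomial of $M_\gamma$.) Divide it by $(1-s^2)^n$ and put $s=\mathrm j\omega$. Since

$$\frac{\omega^{2k}}{(1+\omega^2)^n}=2^{-n}(1-\cos\theta)^k(1+\cos\theta)^{n-k},$$

we obtain (2), with $q=|\det(\mathrm j\omega I-A)|^2/(1+\omega^2)^n$.

*Sufficiency.* Regard $P$ as a real polynomial in $\xi=\cos\theta$ and $\mu$, and split it into irreducible factors. The leading coefficient in $\mu$ of each factor divides $q$, and the degrees in $\xi$ add. We may discard the factors that do not involve $\mu$, realize the others separately, and form a block diagonal system. So assume that $P$ is irreducible.

If $P$ is a multiple of $\mu$, take $H=0$. Otherwise neither the constant coefficient nor the discriminant of $P$ vanishes identically. Its roots $\mu_1,\dots,\mu_m$ are then positive and distinct for all but finitely many $\theta\in[0,\pi]$.

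Substitute $\xi=(1+s^2)/(1-s^2)$. The polynomial $(1-s^2)^nq$ is even, has degree exactly $2n$, and has no imaginary zero. It is therefore a constant times $a(s)a(-s)$, where $a$ is real, of degree $n$, with all zeros in $\operatorname{Re}s<0$. If $q$ is constant, then $a=(1+s)^n$.

Let $K(s)$ be the companion matrix that represents multiplication by $\mu$ modulo $P$ in the basis $1,\mu,\dots,\mu^{m-1}$. Only its last column depends on $s$, and that column is a polynomial vector divided by $a(s)a(-s)$. Define

$$S_0=\bigl[\operatorname{tr}K^{i+k}\bigr]_{i,k=0}^{m-1},\qquad S_1=\bigl[\operatorname{tr}K^{i+k+1}\bigr]_{i,k=0}^{m-1}.$$

These matrices are real rational, symmetric, and even in $s$. On the imaginary axis, let $X=[\mu_i^k]$ be the Vandermonde matrix of the roots and let $\Lambda=\operatorname{diag}(\mu_i)$. Then $XK=\Lambda X$, $S_0=X^{\mathrm T}X$ and $S_1=X^{\mathrm T}\Lambda X$. Hence $S_1=S_0K$, and both matrices are positive semidefinite on the axis and of full normal rank.

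By Youla's factorization theorem [14], a real rational matrix $S=\tilde S$ with these last two properties equals $\tilde QQ$, where $Q$ is square and real rational, and $Q$ and $Q^{-1}$ are analytic in $\operatorname{Re}s>0$. Let $Q_0,Q_1$ be such factors of $S_0,S_1$, and put $H=Q_1Q_0^{-1}$. Then

$$\tilde HH=Q_0KQ_0^{-1},\qquad \tilde H=Q_0KQ_1^{-1}. \tag{4}$$

By the first identity, $H$ has the required singular values at all but finitely many frequencies. These values are bounded, so $H$ has no pole on the axis or at infinity. Thus $H$ is proper and stable, and by continuity its singular values are correct everywhere.

It remains to count states. Any minor of $K$, multiplied by $a(-s)$, is analytic in $\operatorname{Re}s>0$. By the second identity in (4) and the Cauchy–Binet formula, the same holds for $\tilde H$. Hence $a(s)$ times any minor of $H$ is analytic in $\operatorname{Re}s<0$, and so is a polynomial. The McMillan degree of a proper rational matrix is the degree of the least common denominator of its minors [9]. It is therefore at most $n$. □

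The polynomial (2) has $(n+1)(m+1)$ coefficients, about $n$ for each curve. A simple example shows how the curves can share states. Let $D$ be diagonal with distinct positive entries, and let $h(s)$ be a column of $m$ proper stable functions with a common denominator of degree $n$. Then $D+t\,h(s)[1\ \cdots\ 1]$ needs at most $n$ states, and its singular values are $D_{ii}+t\operatorname{Re}h_i(\mathrm j\omega)+O(t^2)$. Theorem 2.1 extends this sharing beyond small perturbations.

**Corollary 2.2.** *Let $f_1>\dots>f_m>0$ be even and $2\pi$-periodic, with bounded analytic extensions to $|\operatorname{Im}\theta|<\alpha$. Then there are systems with at most $n$ states for which $\max_{i,\theta}|\sigma_i-f_i|=O(e^{-\alpha n})$.*

**Proof.** Truncate the Fourier series of $\prod_i(\mu-f_i^2)$ at degree $n$. The coefficients change by $O(e^{-\alpha n})$. For large $n$ the roots remain real, positive and simple, and they also change by $O(e^{-\alpha n})$. Apply Theorem 2.1 with $q=1$. □

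The same truncation applied to each channel separately gives the exponent $\alpha n/m$. However, the implied constant in Corollary 2.2 depends on the curves, and so conceals the dependence on $m$. We now determine that dependence for Lipschitz curves.

## 3. The number of states needed to follow $m$ curves

Call functions $f_1,\dots,f_m$ on $[0,\pi]$ an *$(L,\delta)$-family* if, with $f_{m+1}=0$,

$$|f_i(\theta)-f_i(\theta')|\le L|\theta-\theta'|,\qquad f_i(\theta)-f_{i+1}(\theta)\ge\delta,\qquad i=1,\dots,m.$$

The curves are separated at each frequency, but their ranges may overlap. A system *follows* the family to within $\varepsilon$ if $|\sigma_i(\theta)-f_i(\theta)|\le\varepsilon$ for all $i$ and all $\theta\in[0,\pi]$.

Let $N=N(m,L,\delta,\varepsilon)$ be the least number such that every $(L,\delta)$-family of $m$ curves is followed to within $\varepsilon$ by some system (1) with at most $N$ states. We assume throughout that

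$$0<\varepsilon\le\delta\le L/m. \tag{5}$$

The last inequality is automatic if the curves lie in $[0,1]$ and $L\ge1$.

**Theorem 3.1.** *There are absolute constants $c_1,c_2>0$ such that the following hold under (5).*

(a) *For every $0<\eta\le1$,*

$$N\le(1+\eta)\frac{\pi L}{2\varepsilon}+\frac{c_2}{\eta^2}\,\frac L\delta\log^2 2m .$$

*This bound is achieved by square systems with all poles at $s=-1$.*

(b) $N\ge\dfrac{\pi L}{2\varepsilon}-1$. *If only diagonal transfer matrices are allowed, this lower bound is multiplied by $m$.*

(c) $N\ge c_1\dfrac L\delta\log^2 2m$.

Thus $N$ is within absolute constant factors of

$$\frac L\varepsilon+\frac L\delta\log^2 2m .$$

If $\varepsilon\log^2(2m)/\delta\to0$, we may let $\eta\to0$ slowly and obtain $N\sim\pi L/(2\varepsilon)$. In this regime $m$ curves cost the same as one, including the leading constant. At the other extreme, $L=1$ and $\varepsilon=\delta=1/m$ give order $m\log^2 2m$, against order $m^2$ for diagonal systems. The lower bounds allow arbitrary poles off the axis, stable or not, and any number of outputs.

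The saving depends on separation. If the curves may gather in groups of $\kappa$, the cost is multiplied by $\kappa$.

**Corollary 3.2.** *Assume (5). Consider families of $\kappa m$ ordered curves with Lipschitz constant $L$ and $f_i-f_{i+\kappa}\ge\delta$ for $i\le\kappa m$, where $f_i=0$ for $i>\kappa m$. The worst-case number of states needed to follow them to within $\varepsilon$ obeys the three bounds on $N$ in Theorem 3.1, each multiplied by $\kappa$.*

For $m=1$ this says that $\kappa$ curves with no mutual separation require order $\kappa L/\varepsilon$ states, as in the diagonal design.

## 4. Proof of the upper bound

We smooth the polynomial $\prod_i(\mu-f_i^2)$ in $\theta$ and then apply Theorem 2.1. The difficulty is to keep the roots real. Near one root, the product of all the other factors can change very rapidly with $\theta$, so the smoothing kernel must decay faster than this product can grow.

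Put

$$\tau=\frac{36L}\delta,\qquad \beta=1+\log2m,\qquad\lambda=2\tau\beta,\qquad \Omega(t)=2\sum_{k=1}^{2m}\log\Bigl(1+\frac{\tau|t|}k\Bigr).$$

The function $e^{\Omega}$ will bound the growth just mentioned. From the definition,

$$\Omega(t)\le\lambda|t|,\qquad \Omega(vt)\le\Omega(t)+4m\log v\quad(v\ge1). \tag{6}$$

Let $\Delta_\nu(t)=\sum_{|k|\le\nu}e^{\mathrm jkt}$ be the Dirichlet kernel, so that $|\Delta_\nu(t)|\le\pi/|t|$ for $|t|\le\pi$. For $0<\rho\le1$, let $E_\rho=\Delta_\nu/(2\nu+1)$ with $\nu=\lceil e\pi/(2\rho)\rceil$. This is a cosine polynomial with

$$E_\rho(0)=1,\qquad \deg E_\rho\le\frac6\rho,\qquad |E_\rho(t)|\le\min\Bigl\{1,\frac\rho{e|t|}\Bigr\}\quad(|t|\le\pi). \tag{7}$$

We obtain the required decay by multiplying such kernels, as in Ingham's construction [8].

**Lemma 4.1.** *There is a cosine polynomial $W$ of degree at most $24\lambda\beta$ such that $W(0)=1$ and $|W(t)|e^{\Omega(t)}\le e$ for $|t|\le\pi$.*

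**Proof.** Let $k_0=\lceil\log_2 2m\rceil$ and $t_k=2^k/\lambda$. By (5), $t_{k_0}\le4m/\lambda\le1$. Put

$$W=\prod_{k=0}^{k_0}\bigl(E_{t_k}\bigr)^{2^{k+1}}.$$

Its degree is at most $12\lambda(k_0+1)\le24\lambda\beta$, and every factor is bounded by one. We use (6) and (7) in three ranges.

- If $|t|\le t_0$, then $\Omega(t)\le1$.
- If $t_k\le|t|\le t_{k+1}$ with $k<k_0$, then $\Omega(t)\le2^{k+1}$, while the $k$-th factor is at most $\exp(-2^{k+1})$.
- If $|t|=vt_{k_0}$ with $v\ge1$, then $\Omega(t)\le2^{k_0}+4m\log v\le2^{k_0+1}\log(ev)$, while the last factor is at most $(ev)^{-2^{k_0+1}}$. □

**Proof of Theorem 3.1(a).** *Step 1: approximating each curve.* Extend the $f_i$ to even $2\pi$-periodic functions, and put

$$d=\Bigl\lceil\Bigl(1+\frac\eta2\Bigr)\frac{\pi L}{2\varepsilon}+\frac{2\pi L}\delta\Bigr\rceil,\qquad \varepsilon'=\frac{\eta\varepsilon}4\le\frac\delta4 .$$

The Favard–Akhiezer–Krein theorem [4, Ch. 7] states that a $2\pi$-periodic function with Lipschitz constant $L$ is within $\pi L/(2d+2)$ of a trigonometric polynomial of degree at most $d$. Taking even parts, we obtain cosine polynomials $g_i$ of degree at most $d$ with

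$$\|f_i-g_i\|_\infty\le\frac{\pi L}{2d}\le\min\Bigl\{\frac\delta4,\ \varepsilon-\varepsilon'\Bigr\}. \tag{8}$$

Here we used $(1+\eta/2)^{-1}\le1-\eta/4$.

Taylor's formula with step $1/d$, together with Bernstein's inequality $\|g_i''\|_\infty\le d\|g_i'\|_\infty$, gives

$$\|g_i'\|_\infty\le L+2d\|f_i-g_i\|_\infty+\tfrac12\|g_i'\|_\infty .$$

Hence $\|g_i'\|_\infty\le2(1+\pi)L\le9L$. Set $g_{2m+1-i}=-g_i$. Then $g_1>\dots>g_{2m}$, with consecutive gaps at least $\delta/2$.

*Step 2: smoothing the polynomial.* Define $\rho$ by

$$\frac1\rho=24\Bigl(\lambda+\sqrt{\frac{\lambda L}{\eta\varepsilon}}\Bigr). \tag{9}$$

Let $d'$ be the degree of $WE_\rho^3$, and put $\varphi=WE_\rho^3\Delta_{d+d'}$. For every trigonometric polynomial $g$ of degree at most $d$,

$$\frac1{2\pi}\int_{-\pi}^{\pi}\varphi(t)g(\theta+t)\,dt=g(\theta). \tag{10}$$

Indeed, $W(t)E_\rho(t)^3g(\theta+t)$ has degree at most $d+d'$ in $t$, so the Dirichlet kernel returns its value at $t=0$. Now define

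$$P(\theta,\mu)=\frac1{2\pi}\int_{-\pi}^{\pi}\varphi(t)\prod_{i=1}^m\bigl(\mu-g_i(\theta+t)^2\bigr)\,dt .$$

By (10) this polynomial is monic in $\mu$. Its coefficients are cosine polynomials of degree at most $n=d+2d'$.

*Step 3: locating the roots.* Fix $\theta$ and $i\le m$, and let $\gamma=g_i(\theta)\pm\varepsilon'$. In the products below, $k$ runs over $\{1,\dots,2m\}\setminus\{i\}$. Put

$$R(t)=\prod_k\frac{\gamma-g_k(\theta+t)}{\gamma-g_k(\theta)} .$$

Since $|\gamma-g_k(\theta)|\ge|k-i|\delta/4$, the $k$-th factor differs from one by at most $\tau|t|/|k-i|$. Each value of $|k-i|$ occurs at most twice, so

$$|R(t)-1|\le e^{\Omega(t)}-1\le\lambda|t|e^{\Omega(t)}. \tag{11}$$

Applying (10) to $\gamma-g_i$, we find

$$\frac{P(\theta,\gamma^2)}{\prod_k(\gamma-g_k(\theta))}
=\pm\varepsilon'+\frac1{2\pi}\int_{-\pi}^{\pi}\varphi(t)\bigl(\gamma-g_i(\theta+t)\bigr)\bigl(R(t)-1\bigr)\,dt. \tag{12}$$

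By (7), (11), Lemma 4.1 and the bound on the Dirichlet kernel, the last term has absolute value at most

$$\frac{e\lambda}2\int_{-\infty}^{\infty}\min\Bigl\{1,\frac\rho{|t|}\Bigr\}^3\bigl(\varepsilon'+9L|t|\bigr)\,dt
=\frac{3e}2\lambda\rho\,(\varepsilon'+9L\rho).$$

By (9), $\lambda\rho\le1/24$ and $\lambda L\rho^2\le\varepsilon'/144$. The bound is therefore at most $5\bigl(\frac1{24}+\frac1{16}\bigr)\varepsilon'<\varepsilon'$.

The denominator in (12) has the same sign for both choices of $\gamma$. Hence $P(\theta,\gamma^2)$ vanishes for some $\gamma$ in $(g_i(\theta)-\varepsilon',g_i(\theta)+\varepsilon')$. These $m$ intervals are disjoint and lie in $(0,\infty)$, so they account for all roots of $P(\theta,\cdot)$. Theorem 2.1, with $q=1$, gives a square system with at most $n$ states, all poles at $-1$, and $|\sigma_i-g_i|<\varepsilon'$. By (8) it follows the $f_i$ to within $\varepsilon$.

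*Step 4: counting states.* We have $n\le d+48\lambda\beta+36/\rho$. By the arithmetic–geometric mean inequality,

$$\frac{36}\rho\le864\lambda+\frac{\pi\eta L}{4\varepsilon}+\frac{864^2\lambda}{\pi\eta^2}.$$

Since $\lambda=72\beta L/\delta$, $\beta\le3\log2m$ and $L/\delta\ge1$, part (a) follows. □

## 5. Proof of the lower bounds

Part (b) is a count of level crossings, of the kind used in [2].

**Proof of Theorem 3.1(b).** Let $k=\lceil\pi L/(2\varepsilon)\rceil-1$, so that $k\ge1$ and $\pi L/k>2\varepsilon$. Take

$$f_i(\theta)=3(m+1-i)\delta+L\operatorname{dist}\bigl(\theta,\tfrac{2\pi}k\mathbf Z\bigr).$$

Suppose a system with $n$ states follows this family. Choose $\gamma$ in $(3\delta+\varepsilon,\ 3\delta+\pi L/k-\varepsilon)$ different from every $\sigma_i(0)$. Then $\sigma_m-\gamma$ changes sign on each of the $k$ intervals where $f_m$ is monotone. So the nonzero cosine polynomial $P(\cdot,\gamma^2)$ of Theorem 2.1 has at least $k$ zeros in $(0,\pi)$, and $n\ge k$.

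Now suppose $H$ is diagonal. The bands $[f_i-\varepsilon,f_i+\varepsilon]$ are disjoint at each frequency, so by continuity the modulus of each diagonal entry stays in one band. By the argument just given, each entry has degree at least $k$. The degrees of the diagonal entries add. □

For part (c) we use levels that no singular value reaches. At such a level the polynomial (3) has no imaginary zeros, and we count its other zeros instead. Fix $0<h<1$, put $r=1-h$, and let

$$p(t)=\frac1{2\pi}\,\frac{1-r^2}{1-2r\cos t+r^2}\ \ge\ \frac{h}{2\pi(h^2+t^2)} \tag{13}$$

be the Poisson kernel. The next lemma rests on the elementary estimate behind Rivlin's inequality [13]. Its point is that a single frequency $\theta_0$ serves all levels.

**Lemma 5.1.** *For every system with $n$ states there is a $\theta_0\in[0,\pi]$ with the following property. If $\gamma>0$ is not a value of any $\sigma_i$, then $U(\theta)=\sum_i\log|\gamma^2-\sigma_i(\theta)^2|$ satisfies*

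$$\int_{-\pi}^{\pi}p(t)\bigl(U(\theta_0)-U(\theta_0+t)\bigr)\,dt\le2nh .$$

**Proof.** For a cosine polynomial $T$ of degree at most $n$ without real zeros, put

$$\Gamma_T(\theta)=\int_{-\pi}^{\pi}p(t)\bigl(\log|T(\theta)|-\log|T(\theta+t)|\bigr)\,dt .$$

Factor $e^{\mathrm jn\theta}T(\theta)$ as a polynomial in $e^{\mathrm j\theta}$. This writes $|T(\theta)|$ as a constant times a product of at most $2n$ factors $|1-\zeta_ke^{\mathrm j\theta}|$ with $|\zeta_k|<1$. By the Poisson formula,

$$\Gamma_T(\theta)=\sum_k\log\left|\frac{1-\zeta_ke^{\mathrm j\theta}}{1-r\zeta_ke^{\mathrm j\theta}}\right| .$$

The map $w\mapsto(1-w)/(1-rw)$ takes the unit disc onto the disc with diameter $[0,2/(1+r)]$. Therefore $\Gamma_T\le2n\log\frac2{2-h}\le2nh$.

Take $P$ and $q$ from Theorem 2.1. The function $\Gamma_q$ is continuous, even and of mean zero, so it vanishes at some $\theta_0\in[0,\pi]$. Since $U=\log|P(\cdot,\gamma^2)|-\log q$, the integral in the lemma equals $\Gamma_{P(\cdot,\gamma^2)}(\theta_0)$. □

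We now construct a family for which, wherever $\theta_0$ lies, some level gives $U$ a sharp maximum nearby. The slope on either side of the maximum will supply one logarithm, and the tail of the Poisson kernel the other.

**Proof of Theorem 3.1(c).** Part (b) gives $N\ge(\pi/2-1)L/\delta$, so we may assume that $m$ exceeds an absolute constant. Put

$$J=\lfloor m^{1/4}\rfloor,\qquad b=\lfloor m/J\rfloor\ge J^3,\qquad h=\delta/L\le1/m,$$

and assume $\log J\ge6$. Let $z(\theta)=\operatorname{dist}(\theta,Jh\mathbf Z)/h$. This is a triangular wave with values in $[0,J/2]$.

*Step 1: the family.* For $l=1,\dots,J$, let $\gamma_l=4bl\delta$, and let block $l$ consist of the $b$ parallel curves

$$\gamma_l-\bigl(J+k-z(\theta-lh)\bigr)\delta,\qquad k=1,\dots,b .$$

It lies between $\gamma_l-2b\delta$ and $\gamma_l-2\delta$. The remaining $m-Jb<J$ curves are the constants $\delta,2\delta,\dots$. Arranged in decreasing order, these curves form an $(L,\delta)$-family $f_1,\dots,f_m$. The formulas define them for all real $\theta$, with period $Jh$.

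Suppose a system with $n$ states follows this family on $[0,\pi]$ to within $\varepsilon\le\delta$. Take $\theta_0$ from Lemma 5.1, choose $l$ with $z(\theta_0-lh)\le1$, and put $\gamma=\gamma_l$.

*Step 2: a sum over the prescribed curves.* Consider

$$V(\theta)=\sum_{i=1}^m\bigl(\log|\gamma-f_i(\theta)|+\log|\gamma+f_i(\theta)|\bigr).$$

Give each term $\log|\gamma\mp f_i|$ the *weight* $\delta/\min_\theta|\gamma\mp f_i(\theta)|$. Every weight is at most $1/2$, and a term of weight $w$ has Lipschitz constant at most $w/h$.

Call the $b$ terms $\log|\gamma-f_i|$ from block $l$ the *main terms*. Their total weight is at most $\sum_{k=1}^b1/(k+1)\le\log m$. The other terms are bounded as follows.

- The terms $\log|\gamma-f_i|$ from block $l'$ have total weight at most $1/(2(l'-l))$ if $l'>l$, and at most $1/(4(l-l'))$ if $l'<l$.
- The terms $\log|\gamma+f_i|$ from block $l'$ have total weight at most $1/(4l')$.
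- The terms from the constant curves have total weight at most $2J/(3b)\le1$.

So the other terms have total weight at most $2+\log J$. All terms together have weight at most $\log m+2+\log J\le6\log J$.

Write $z=z(\theta-lh)$. In passing from $lh$ to $\theta$, the sum of the main terms decreases by

$$\sum_{k=1}^b\log\frac{J+k}{J+k-z}\ \ge\ z\sum_{k=1}^b\frac1{J+k}\ \ge\ z\log\frac{J^3+1}{J+1}\ \ge\ z(2\log J-1).$$

By periodicity and the Lipschitz bounds, the sum of the other terms changes by at most $z(2+\log J)$, and $V$ itself by at most $6z\log J$. Since $\log J-3\ge\frac12\log J$, we obtain

$$\tfrac12z(\theta-lh)\log J\ \le\ V(lh)-V(\theta)\ \le\ 6z(\theta-lh)\log J. \tag{14}$$

*Step 3: the same sum over the singular values.* For $\theta\in[0,\pi]$, replacing $f_i$ by $\sigma_i$ in a term of weight $w$ multiplies the argument of the logarithm by a number in $[1-w,1+w]$. Since $w\le1/2$, the term changes by at most $2w$. Hence $\gamma$ is not a value of any $\sigma_i$, and $|U-V|\le12\log J$ on $[0,\pi]$.

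Combine this with (14), using $z(\theta_0-lh)\le1$ and $z(\theta-lh)\ge z(\theta-\theta_0)-1$. We get

$$U(\theta_0)-U(\theta)\ge\bigl(\tfrac12z(\theta-\theta_0)-31\bigr)\log J,\qquad0\le\theta\le\pi. \tag{15}$$

Since $U$ is even and $2\pi$-periodic, it follows that $U(\theta_0)-U(\theta)\ge-31\log J$ for every real $\theta$.

As $Jh\le1$, one of the two intervals of length $Jh/2$ with endpoint $\theta_0$ lies in $[0,\pi]$. On that interval $z(\theta-\theta_0)=|\theta-\theta_0|/h$. Lemma 5.1, (13) and (15) now give

$$2nh\ \ge\ \Bigl(\int_0^{Jh/2}\frac{t\,dt}{4\pi(h^2+t^2)}-31\Bigr)\log J\ \ge\ \Bigl(\frac1{4\pi}\log\frac J2-31\Bigr)\log J .$$

For $m$ above an absolute constant, the right side is at least a fixed positive multiple of $\log^2 2m$. Since $h=\delta/L$, part (c) follows. □

**Proof of Corollary 3.2.** For the upper bound, divide the curves into $\kappa$ classes according to $i$ modulo $\kappa$. Each class is an $(L,\delta)$-family of $m$ curves, and we place the corresponding systems on a block diagonal.

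For the lower bounds, repeat each curve in the two constructions above $\kappa$ times. In (b), each of the lowest $\kappa$ singular values crosses $\gamma$ on each of the $k$ intervals. Singular values are Lipschitz in $\theta$, so a point where $\nu$ of them equal $\gamma$ is a zero of $P(\cdot,\gamma^2)$ of order at least $\nu$. Hence $n\ge\kappa k$. In (c), we have $|U-\kappa V|\le12\kappa\log J$, so the right side of (15) is multiplied by $\kappa$. □

## 6. Conclusion

The results carry over to discrete time by the bilinear transformation. There $\theta$ is the usual frequency, and the systems of Section 4 have finite impulse response.

Theorem 2.1 also applies to a particular family rather than the worst one. For $\varepsilon<\delta/2$, a system with at most $n$ states and $|\sigma_i-f_i|<\varepsilon$ exists exactly when some $P$ of degree at most $n$ in $\cos\theta$ and degree $m$ in $\mu$ satisfies $q>0$ and

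$$\pm(-1)^{i-1}P\bigl(\theta,(f_i(\theta)\pm\varepsilon)^2\bigr)>0\quad\text{for all } i \text{ and } \theta .$$

These conditions are linear in the coefficients of $P$.

The constants $c_1$ and $c_2$ from our proofs are far apart, and the best coefficient of the $\log^2 2m$ term is unknown. We have also not studied the conditioning of the construction in Section 2, which passes through companion and Vandermonde matrices.
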